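# The Price and the Complexity of Connectivity in $r$-Gather from Trees to Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-gather of a graph is a partition of its nodes into clusters of size at least $r$, and its cost is the largest cluster diameter. Van Dijk, Kißler, Plätz, Richter, and Rollin added the requirement that clusters be connected. We study what this requirement costs in diameter and in running time. On trees, they placed the worst-case ratio between the connected and the unrestricted optimum between $2$ and $3$. We show that it is exactly $8/3$, with or without edge lengths. On edge-weighted graphs of treewidth two, it is at least $3$. We then answer their question on fixed treewidth: connected $r$-gather is NP-hard on unweighted graphs of treewidth two. More precisely, for integral edge lengths and every fixed treewidth $w\ge2$, a diameter bound $d$ can be decided in $2^{O(d^{w-1})}n^{O(1)}$ time, but not in $2^{o(d^{w-1})}n^{O(1)}$ time under the Exponential Time Hypothesis. Under the same hypothesis, a doubly exponential dependence on the treewidth is necessary already for constant $d$ and $r$.

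**Keywords:** $r$-gather · price of connectivity · trees · treewidth · lower bounds · ETH

## 1 Introduction

A set of locations can be anonymized by reporting only groups of at least $r$ of them [1]. The smaller the diameter of the groups, the more useful the report. When the locations are nodes of a network, one also wants every group to be connected. Van Dijk, Kißler, Plätz, Richter, and Rollin [6] study this *connected $r$-gather* problem. We write $d^*_{\mathrm{conn}}$ for its optimum and $d^*$ for the optimum without the connectivity constraint.

**Motivation.** Two groups of results in [6] come without matching lower bounds. The first compares the two optima. The authors prove $d^*_{\mathrm{conn}}\le3d^*$ on trees and $d^*_{\mathrm{conn}}\le\frac72d^*$ in general, while their examples only approach the ratio $2$. Most of their approximation guarantees are stated relative to $d^*$, so the true ratio limits how far these guarantees can be improved.

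The second group concerns exact algorithms. They solve trees in polynomial time. For treewidth $w$ and diameter bound $d$, they give an algorithm with running time $2^{(d+2)^{O(w)}}(r+1)^{O(w)}n^{O(1)}$. They ask whether its states can be compressed and whether polynomial time is possible for fixed $w$, in particular for $w=2$.

**Our contribution.** Section 3 proves $d^*_{\mathrm{conn}}\le\frac83d^*$ on all edge-weighted trees (Theorem 1). Section 4 constructs, for every odd $k\ge3$, graphs whose ratio approaches $3-1/k$. For $k=3$ they are trees and can be made unweighted, so $8/3$ is optimal. For larger $k$ they are edge-weighted and have treewidth two (Theorem 5). Hence no algorithm with connected output, whatever its running time, can guarantee a factor below $3$ relative to $d^*$ for all graphs and all $r$.

Section 5 shows that connected $r$-gather is NP-hard at treewidth two. This holds for $r=9$ with integral edge lengths, and for unweighted graphs when $r$ is part of the input. The same reduction gives lower bounds under the Exponential Time Hypothesis (ETH) for fixed treewidth and for fixed diameter (Theorem 8). We match the former by counting the states of the algorithm of [6] more carefully (Theorem 11).

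| question | known [6] | this paper |
|---|---|---|
| $\sup d^*_{\mathrm{conn}}/d^*$ on trees | in $[2,3]$ | $8/3$ |
| $\sup d^*_{\mathrm{conn}}/d^*$ on edge-weighted graphs | in $[2,7/2]$ | in $[3,7/2]$ |
| treewidth two | open | NP-hard |
| dependence on $d$ for fixed $w\ge2$ | $2^{O(d^{w+1})}$ | $2^{O(d^{w-1})}$, optimal under ETH |
| dependence on $w$ for fixed $d,r$ | doubly exponential | necessary under ETH |

**Related work and terminology.** Unrestricted $r$-gather is NP-hard even on weighted spiders [12]. We call the ratio $d^*_{\mathrm{conn}}/d^*$ the *price of connectivity*, a term used for vertex cover by Cardinal and Levy [5]. The analogous ratio for min-max multiway cut is logarithmic on trees [3].

Connected clustering with a *radius* bound is polynomial for every fixed treewidth. This is known for network microaggregation [4] (see also [10]) and for connected $k$-center [8]. Our results show that $r$-gather with the diameter objective behaves differently from treewidth two on.

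**Comparison to previous work.** The upper bounds in [6] adapt an algorithm of Armon [2]. It selects disjoint sets of small diameter and extends each by up to $d^*$ in every direction, which gives the factor $3$ on trees. To go below $3$, we track how far each cluster can still be extended.

Our reduction builds on two earlier ideas. Drexler et al. [7] show that connected $k$-diameter is hard on stars, because the cluster of the center has to avoid conflicting pairs. Their metric is independent of the graph, whereas ours must be its shortest-path metric. Foucaud et al. [9] use Sperner families to pass a satisfiability instance through a small separator, and obtain doubly exponential lower bounds for metric dimension and related problems. Our integer codes play the role of their sets.

## 2 Connected and Unrestricted $r$-Gather

Let $G=(V,E)$ be a connected graph with $n$ nodes, positive edge lengths, and shortest-path metric $\mathrm d$. It is *unweighted* if all lengths are $1$. The *diameter* of a node set is its largest pairwise distance, always measured in $G$.

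For $1<r\le n$, an *$r$-gather* is a partition of $V$ into clusters with at least $r$ nodes each. It is *connected* if all clusters induce connected subgraphs. As in [6], it is *$d$-valid* if it is connected and all clusters have diameter at most $d$. Thus $d^*_{\mathrm{conn}}$ is the least $d$ for which a $d$-valid $r$-gather exists, and $d^*$ is defined likewise without connectivity.

We use ETH [11] only through its consequence that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$ times a polynomial in the formula size.

## 3 Upper Bound for Trees

**Theorem 1.** *For every edge-weighted tree and every $r$ with $1<r\le n$, we have $d^*_{\mathrm{conn}}\le\frac83d^*$.*

Scale the lengths so that $d^*=3$, and fix an optimal unrestricted $r$-gather. For a node $u$, let $B_u$ be the node set of the smallest subtree containing the cluster of $u$. The leaves of this subtree belong to the cluster. Hence $B_u$ is connected, has at least $r$ nodes, and has diameter at most $3$.

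Root the tree, and let $T_y$ consist of $y$ and its descendants. We *mark* nodes from the bottom up, with the intention that the subtree of a marked node may be cut off. A set is *closed* if it contains every unmarked child of each of its nodes. Once the proper descendants of $y$ have been processed, we define the following.

- $U_y$ is the smallest closed set containing $y$, and $a_y=\max_{v\in U_y}\mathrm d(y,v)$.
- A *$y$-cluster* is a closed connected set $C$ with $y\in C\subseteq T_y$, at least $r$ nodes, and diameter at most $8$. Its *depth* is $\max_{v\in C}\mathrm d(y,v)$.
- The *reach* of $y$ is $\rho_y=\min(3,\,8-\delta)$, where $\delta$ is the least depth of a $y$-cluster. If there is no $y$-cluster, then $\rho_y=-\infty$.
- The node $y$ is marked if $\rho_y\ge a_y$ and, in case $a_y>2$, also $\rho_y=3$.

The first lemma says that reach can be passed upwards, regardless of what is attached along the way.

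**Lemma 2.** *If $x\in T_z$ and $\rho_x\ge\mathrm d(x,z)+a_z$, then $\rho_z\ge a_z$.*

*Proof.* Let $c$ be the highest node of the $x$-$z$-path with $\rho_c\ge\mathrm d(c,z)+a_z$. Suppose that $c\ne z$, and let $p$ be the parent of $c$.

First assume $a_p\le\mathrm d(p,z)+a_z$. Then $a_p\le\rho_c-\mathrm d(c,p)\le3$. Take a $c$-cluster $C$ of depth at most $8-\rho_c$. The set $C\cup U_p$ is closed and connected. Two nodes of $U_p$ are at distance at most $6$. A node of $C$ and a node of $U_p$ are at distance at most $8-\rho_c+\mathrm d(c,p)+a_p\le8$. So $C\cup U_p$ is a $p$-cluster, and its depth is at most $8-\rho_c+\mathrm d(c,p)$. This gives $\rho_p\ge\rho_c-\mathrm d(c,p)\ge\mathrm d(p,z)+a_z$, contrary to the choice of $c$.

Now assume $a_p>\mathrm d(p,z)+a_z$. Then $p\notin U_z$, so the $p$-$z$-path has a marked node other than $z$. Let $q$ be the lowest one. Then $U_p\subseteq U_q$, and hence $\rho_q\ge a_q\ge a_p>\mathrm d(q,z)+a_z$. This again contradicts the choice of $c$. ∎

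**Lemma 3.** *Let $u\in U_y$ satisfy $\mathrm d(y,u)=a_y$.*

*(i) We have $y\in B_u$, and in particular $a_y\le3$.*

*(ii) If $B_u\subseteq T_y$, then $y$ is marked.*

*Proof.* We use induction from the bottom up. Part (i) is clear for $u=y$. Otherwise $u\in U_c$ for an unmarked child $c$ of $y$, and $\mathrm d(c,u)=a_c$. By (ii) for $c$, the connected set $B_u$ leaves $T_c$, so it contains $y$.

For (ii), suppose that $B_u\subseteq T_y$ and that $y$ is unmarked. Let $X$ consist of $y$ and the marked nodes of $B_u$, and put $C=\bigcup_{x\in X}U_x$. The path from any $v\in B_u$ up to $y$ stays in $B_u$, and $v\in U_x$ for the first node $x\in X$ on this path. So $B_u\subseteq C\subseteq T_y$, and $C$ is closed, connected, and has at least $r$ nodes.

By (i), every $x\in X$ has $a_x\le3$. Call $x\in X$ *long* if $a_x>2$. Let $x$ be long, and let $z$ be the lowest common ancestor of $x$ and $u$. We claim that
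$$\mathrm d(u,z)>2. \tag{1}$$
The node $z$ lies on the $u$-$y$-path. It is therefore unmarked, and $a_z=\mathrm d(u,z)$ by the choice of $u$. If $x=y$, then $z=y$ and (1) holds. Otherwise $x$ is marked and long, so
$$\rho_x=3\ge\mathrm d(x,u)=\mathrm d(x,z)+a_z.$$
Lemma 2 gives $\rho_z\ge a_z$. Since $z$ is unmarked, it follows that $a_z>2$, which is (1).

By (1), if any node is long, then so is $y$. Moreover, the paths from $u$ to two long nodes have length at most $3$ and share an initial part of length more than $2$. Hence any two long nodes are at distance less than $2$.

Now let $v\in U_x$ and $v'\in U_{x'}$ with $x,x'\in X$. Then $\mathrm d(v,v')\le a_x+\mathrm d(x,x')+a_{x'}$. This is at most $3+2+3$ if both $x$ and $x'$ are long, and at most $3+3+2$ otherwise. Likewise, $\mathrm d(y,v)\le\mathrm d(y,x)+a_x$ is at most $2+3$ if $x$ is long, and at most $3+2$ otherwise. So $C$ is a $y$-cluster of depth at most $5$. Then $\rho_y=3\ge a_y$ and $y$ is marked, a contradiction. ∎

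*Proof of Theorem 1.* Every marked node $y$ has a $y$-cluster $C$. Since $C$ is closed, each component of $T_y-C$ is a subtree $T_c$ with $c$ marked. By induction, $T_y$ has an $8$-valid $r$-gather. The root is marked by Lemma 3(ii). ∎

The spanner transfer of [6, Sect. 4] now yields the factor $\frac83t$ in place of $3t$.

**Corollary 4.** *Let $T$ be a spanning tree of $G$ that stretches distances by at most $t$. An optimal connected $r$-gather of $T$ has cost at most $\frac83t\,d^*(G)$ in $G$, and the subgraphs induced by its clusters stretch distances by at most $t$.*

*Proof.* We have $d^*(T)\le t\,d^*(G)$, and distances in $G$ are at most those in $T$. Theorem 1 gives the cost bound. Each cluster contains the $T$-path between any two of its nodes. ∎

## 4 Lower-Bound Constructions

**Theorem 5.** *For every $\varepsilon>0$, there are*

*(i) an unweighted tree and an $r$ with $d^*_{\mathrm{conn}}>(\frac83-\varepsilon)d^*$, and*

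*(ii) an edge-weighted graph of treewidth two and an $r$ with $d^*_{\mathrm{conn}}>(3-\varepsilon)d^*$.*

Fix an odd integer $k\ge3$. We build an auxiliary graph $H$ whose nodes carry masses, together with a positive integer threshold $R$. A *group* is a node set of diameter at most $k$, with non-negative integer *shares* on its nodes that sum to $R$. The *mass* $\mu(v)$ is the sum of the shares of $v$ over all groups of the construction. A partition of $V(H)$ is *cheap* if every part is connected, has mass at least $R$, and has diameter less than $3k-1$.

Masses stand for pendant leaves. An unrestricted solution may distribute the leaves of a node among several clusters, but a connected solution may not.

**Lemma 6.** *Suppose that every node of $H$ lies in a group and that $H$ has no cheap partition. Let $N>|V(H)|$ be an integer and let $\eta>0$. Attach $N\mu(v)$ leaves to every node $v$ by edges of length $\eta$, and set $r=NR$. Then $d^*\le k+2\eta$ and $d^*_{\mathrm{conn}}\ge3k-1$.*

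*Proof.* Form one cluster per group. A share $\sigma$ on $v$ gives this cluster $N\sigma$ leaves of $v$, and each node of $H$ joins one of the groups containing it. This proves the first bound.

A cluster of a connected $r$-gather consists of a connected set $C\subseteq V(H)$ and all its $N\mu(C)$ leaves. As $|C|<N$, the size bound forces $\mu(C)\ge R$. These sets do not form a cheap partition, so one of them has diameter at least $3k-1$. ∎

**The gadgets.** Put $g=(k+1)/2$. For $0\le j<k$, define integers by $p_0=0$, $q_j=p_j+1$, and
$$p_j=\begin{cases}q_{j-1}+1&\text{if }1\le j\le g,\\ 2\tau_j+q_{g-1}&\text{if }j>g,\text{ where }\tau_j=p_{j-1}+q_{g-1}+1.\end{cases}$$
Both sequences increase. We set $R=2q_{k-1}+1$, so all shares below are non-negative.

We define gadgets $P_j$ and $Q_j$ for $0\le j<k$, each with a root $y$. To *attach* a gadget at a node, we take a fresh copy, including its groups, and identify its root with that node. Shares that are not mentioned are $0$.

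- **$P_0$** is a single node without groups.
- **$Q_j$** is a star with center $c$, leaves $y,u,x$, and edges of length $k/2$, with $P_j$ attached at $x$. The new group is $\{y,c,u,x\}$, with share $q_j$ on $y$ and share $R-q_j$ on $x$.
- **$P_j$ for $1\le j\le g$** has an edge $yu$ of length $j$ and an edge $yc$ of length $g-j$, where $c=y$ if $j=g$. The node $c$ is joined to $x_1,\dots,x_R$ by edges of length $g-1$, and $Q_{j-1}$ is attached at each $x_i$. The new group is $\{y,c,u,x_1,\dots,x_R\}$, with share $1$ on each $x_i$.
- **$P_j$ for $g<j<k$** has three internally disjoint paths from $y$ to a node $x$. One is $y,u,x$, with edge lengths $j,k$. The other two are $y,t_i,c_i,x$ for $i=1,2$, with edge lengths $k-j,\,k/2,\,k/2$. We attach $P_{j-1}$ at $x$ and $Q_{g-1}$ at each $c_i$. The new group is $\{u,x,t_1,t_2\}$, with share $\tau_j$ on each $t_i$ and share $R-2\tau_j$ on $x$.

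All groups have diameter at most $k$. In the last case this uses $\mathrm d(t_1,t_2)\le2(k-j)<k$. By induction, every node of $Q_j$ and every non-root node of $P_j$ lies in a group. Let $H_k$ consist of two copies of $Q_{k-1}$ with their roots identified.

For a copy $F$ of a gadget, let $\mu_F(C)$ be the total share that the groups of $F$, including those of its subgadgets, place on a set $C$. The next lemma says that a part containing the root is forced to extend into the gadget. To collect much mass there, it has to extend further.

**Lemma 7.** *Suppose that $H_k$ has a cheap partition. Let $F$ be a copy of a gadget in $H_k$, and let $C$ be the part containing its root $y$. Put $(a,b,m)=(j,\,2k-1,\,p_j)$ if $F$ is a copy of $P_j$, and $(a,b,m)=(k,\,k+j,\,q_j)$ if $F$ is a copy of $Q_j$. Then:*

*(G1) $C$ contains a node of $F$ at distance at least $a$ from $y$.*

*(G2) If $\mu_F(C)>m$, then $C$ contains a node of $F$ at distance at least $b$ from $y$.*

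*Proof sketch.* The part of $u$ cannot collect mass $R$ without passing through $y$, which gives (G1). To collect more than $m$, the part must enter a subgadget, and induction gives (G2). The full proof is in Appendix A. ∎

*Proof of Theorem 5.* Suppose that $H_k$ has a cheap partition. The part containing the common root has mass at least $R>2q_{k-1}$, so (G2) applies to one of the two copies of $Q_{k-1}$. Together with (G1) for the other copy, this yields two nodes of the part at distance at least $(2k-1)+k$. Hence $H_k$ has no cheap partition.

Every block of $H_k$ is an edge or a union of three internally disjoint paths with common ends. So $H_k$ has treewidth at most two. Lemma 6 with large $k$ and small $\eta$ gives (ii).

For $k=3$ we have $g=k-1$. The last kind of gadget does not occur, and $H_3$ is a tree. Its lengths are multiples of $1/2$, and each edge joins two nodes of a common group. Subdivide all edges into pieces of length $\eta=1/(2L)$ for a large integer $L$. Add each new node, with share $0$, to a group containing both ends of its edge. In a tree, this does not increase the diameter of the group. A cheap partition of the subdivided tree would restrict to one of $H_3$, so there is none. Lemma 6 now gives a tree with all lengths equal to $\eta$, with $d^*\le3+2\eta$ and $d^*_{\mathrm{conn}}\ge8$. Rescaling proves (i). ∎

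## 5 Bounded Treewidth

In this section, edge lengths are positive integers. The input consists of $G$, $r$, $d$, and a tree decomposition of width at most $w$. The task is to decide whether $G$ has a $d$-valid $r$-gather.

**Theorem 8.** *The following statements hold for instances with $r=9$ and edge lengths at most $d$. They also hold for unweighted instances with $r=3d$.*

*(i) For every fixed $w\ge2$, the problem is strongly NP-complete. Under ETH, it cannot be solved in $2^{o(d^{w-1})}n^{O(1)}$ time.*

*(ii) For every fixed $d\ge40$, under ETH, it cannot be solved in $2^{O((d/30)^w)}n^{O(1)}$ time.*

The authors of [6] point out an obstacle to such a result. Distances to a separator change gradually along a path, so a connected cluster cannot contain an arbitrary set of distance vectors. We avoid this obstacle by placing all conflicts at the ends of long pendant paths. The nodes that only serve to connect a cluster stay close to the separator and cause no conflicts.

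**The construction.** Let $w\ge2$ and $d\ge40$. Put $s=\lfloor d/40\rfloor$ and $M=\lfloor d/2\rfloor-6s+1$. Then
$$M>14s\qquad\text{and}\qquad 2M+12s-2\le d<2M+12s. \tag{2}$$
Let $Z$ be the set of vectors in $\{-s,\dots,s\}^w$ with coordinate sum $0$. Its size is the middle coefficient of $(1+\xi+\dots+\xi^{2s})^w$, which is the largest of the $2sw+1$ coefficients. Hence $|Z|\ge(2s+1)^{w-1}/w$.

Let $\varphi$ be a 3-CNF formula with $\nu$ variables, where
$$w(2\nu+1)\le(2s+1)^{w-1}. \tag{3}$$
We may assume that no clause contains complementary literals. By (3), we can give the literals distinct codes $\chi(L)\in Z\setminus\{0\}$ with $\chi(\neg L)=-\chi(L)$. If $L$ and $L'$ are not complementary, then $\chi(L)+\chi(L')$ is non-zero with sum $0$, so it has a negative coordinate.

The graph has *hubs* $h_1,\dots,h_w$ and a *clause node* $q$ for every clause. For every literal $L$ of this clause, it has an *occurrence node* $x$ and a *sink* $z$. Put $e_i(x)=6s+2\chi(L)_i\in[4s,8s]$. The edges are as follows.

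| edge | $xh_1$ | $zh_i$ for $1<i<w$ | $xq$ | $xz$ | $qh_w$ |
|---|---|---|---|---|---|
| length | $e_1(x)$ | $e_i(x)-1$ | $e_w(x)-1$ | $1$ | $1$ |

A *tail* is a pendant edge, and its *tip* is its leaf. Every clause node and every occurrence node gets a tail of length $M$. The hub $h_w$ gets a tail of length $d-M$, and every sink gets one of length $d-M-1$. Finally, every hub and every sink gets $r$ leaves at distance $1$.

The *weighted instance* is this graph with $r=9$. For the *unweighted instance*, we take $r=3d$ and subdivide all edges, including the tails, into unit edges.

Both graphs have treewidth at most $w$. Start with the bag $\{h_1,\dots,h_w\}$ and give it a child $\{h_1,\dots,h_w,q\}$ for each clause. For each occurrence in the clause, this child has a child $\{h_1,\dots,h_{w-1},q,x\}$, followed by $\{h_2,\dots,h_{w-1},x,z\}$. Pendant and subdivision nodes need only bags of size at most three.

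**Lemma 9.** *Each of the two instances has a $d$-valid $r$-gather if and only if $\varphi$ is satisfiable.*

*Proof sketch.* The tails keep a clause node away from $h_w$ and from the sinks. To reach size $r$, its cluster must connect to $h_1$ through an occurrence node of the clause. The tips of two occurrence nodes are more than $d$ apart exactly if their literals are complementary. The full proof is in Appendix B. ∎

*Proof of Theorem 8.* Membership in NP is clear. For (i), take $s=\lceil(w(2\nu+1))^{1/(w-1)}\rceil$ and $d=40s$. Then (3) holds, the reduction runs in polynomial time, and $d^{w-1}=O(\nu)$. Both claims follow from Lemma 9.

For (ii), take the least $w\ge2$ satisfying (3). Then $w=O(\log\nu)$ and $(2s+1)^w=O(\nu\log\nu)$, so the reduction is again polynomial. From $d\le40s+39$ we get $d/30=(2s+1)^\gamma$ for a constant $\gamma<1$. Hence $(d/30)^w=o(\nu)$. ∎

**A matching upper bound.** We recall the algorithm of [6, Sect. 5 and App. E]. Let $t$ be a node of a nice tree decomposition, with bag $X_t$, and let $V_t$ be the union of the bags in its subtree. The *profile* of a node $v$ on a set $S$ is the vector $(\mathrm d(v,b))_{b\in S}$, with entries above $d$ replaced by $\infty$. For $Q\subseteq V_t$, let $\Pi(Q)$ be the set of componentwise maximal profiles on $X_t$ of nodes of $Q$.

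The *state* of a partition of $V_t$ records four entries for each part $Q$ that meets the bag: the set $Q\cap X_t$, its partition by the components of $G[Q]$, the set $\Pi(Q)$, and $\min(|Q\setminus X_t|,r)$. The algorithm decides the problem, generates only states of partitions of $V_t$, and spends polynomial time on each state or pair of states.

The analysis in [6] allows $2^{(d+2)^{w+1}}$ values of $\Pi(Q)$. Far fewer can occur.

**Lemma 10.** *For $w\ge2$, the sets $Q\subseteq V_t$ give at most $2^{w+1}\,4^{(w+1)(d+2)^{w-1}}$ distinct sets $\Pi(Q)$.*

*Proof sketch.* For each forgotten node, one coordinate of its profile on a full bag is determined by the others. A second dimension is saved because $\Pi(Q)$ is an antichain. The full proof is in Appendix B. ∎

**Theorem 11.** *For $w\ge2$, the algorithm of [6] runs in $2^{O(w^2(d+2)^{w-1})}(r+1)^{O(w)}n^{O(1)}$ time.*

*Proof.* There are $2^{O(w\log w)}$ choices for the two nested partitions of the bag. Each of the at most $w+1$ parts has $r+1$ choices for its size entry, and Lemma 10 bounds its choices for $\Pi$. Squaring the resulting number of states gives the bound. ∎

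For fixed $w$, this is $2^{O(d^{w-1})}n^{O(1)}$, which matches Theorem 8(i). On unweighted graphs, $d^*_{\mathrm{conn}}\le2r-2$ [6, Sect. 2]. There, for fixed $w\ge2$, the optimum can be computed in $2^{O(r^{w-1})}n^{O(1)}$ time. Since our unweighted instances have $r=3d$, ETH rules out $2^{o(r^{w-1})}n^{O(1)}$ time.

## 6 Conclusion

The price of connectivity for $r$-gather is exactly $8/3$ on trees. At treewidth two, it rises to at least $3$ for edge-weighted graphs, and computing the connected optimum becomes NP-hard. For every fixed treewidth $w\ge2$, the profile algorithm of [6] has the optimal exponent $d^{w-1}$ under ETH.

We have not determined the price of connectivity of general graphs, which lies between $3$ and $7/2$. Our examples beyond $8/3$ rely on edge lengths, and we do not know whether unweighted graphs can exceed that value.

## A Deferred Proofs for Section 4

*Proof of Lemma 7.* A gadget meets the rest of $H_k$ only in its root. Distances inside it are therefore unaffected by the rest, and a part can enter or leave it only through the root. Groups from outside place no share on its non-root nodes. We use induction in the order $P_0,Q_0,P_1,Q_1,\dots$. For $P_0$, (G1) is trivial and (G2) is vacuous.

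*The gadget $Q_j$.* Let $C'$ be the part containing $u$, and suppose that $y\notin C'$. As $u$ and $c$ have no mass, $C'$ contains $x$. The new group contributes $R-q_j$ to its mass, so the attached $P_j$ contributes at least $q_j>p_j$. By (G2) for $P_j$, the part has a node at distance at least $k+(2k-1)$ from $u$, which is impossible. Hence $u\in C$, and $\mathrm d(y,u)=k$ gives (G1).

If $\mu_F(C)>q_j$, then $x\in C$. By (G1) for $P_j$, the part has a node of $F$ at distance at least $k+j$ from $y$. This is (G2).

*The gadget $P_j$ for $1\le j\le g$.* The leaf $u$ has no mass, so it lies in $C$. This is (G1).

We have $\mathrm d(y,x_i)=k-j$, and $\mathrm d(x_i,x_{i'})=k-1$ for $i\ne i'$. By (G1) for $Q_{j-1}$, a part containing two of the nodes $x_i$ has diameter at least $k+(k-1)+k$. So $C$ contains at most one of them. If $\mu_F(C)>p_j=q_{j-1}+1$, then $C$ contains exactly one $x_i$, and the copy of $Q_{j-1}$ attached there contributes more than $q_{j-1}$. By (G2) for that copy, $C$ has a node of $F$ at distance at least $(k-j)+(k+j-1)=2k-1$ from $y$.

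*The gadget $P_j$ for $g<j<k$.* Since $k/2<j<k$, we have
$$\mathrm d(y,u)=j,\quad \mathrm d(u,x)=k,\quad \mathrm d(y,x)=2k-j,\quad \mathrm d(u,c_i)=\tfrac32k,\quad \mathrm d(c_1,c_2)=k.$$
The part $C'$ containing $u$ has three properties.

- It contains at most one of $c_1,c_2$. Otherwise (G1) for $Q_{g-1}$ gives diameter at least $3k$.
- The two copies of $Q_{g-1}$ together contribute at most $q_{g-1}$ to its mass. It meets at most one copy, and a larger contribution would by (G2) give a node at distance at least $\frac32k+(k+g-1)=3k-\frac12$ from $u$.
- The copy of $P_{j-1}$ contributes at most $p_{j-1}$. Otherwise (G2) gives a node at distance at least $k+(2k-1)$ from $u$.

Suppose that $y\notin C'$. Then $C'$ can contain $t_i$ only if it contains $c_i$. Its mass is therefore at most
$$(R-2\tau_j)+\tau_j+q_{g-1}+p_{j-1}=R-1,$$
a contradiction. Hence $C'=C$, which gives (G1).

If $x\notin C$, then $\mu_F(C)\le2\tau_j+q_{g-1}=p_j$. If $x\in C$, then (G1) for $P_{j-1}$ gives a node of $C\cap F$ at distance at least $(2k-j)+(j-1)=2k-1$ from $y$. This proves (G2). ∎

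## B Deferred Proofs for Section 5

*Proof of Lemma 9.* Subdividing edges does not change distances, so we treat both instances together.

*Distances.* We first show that $\mathrm d(x,h_i)=e_i(x)$ for every occurrence node $x$. Call the edges $xh_1$, $zh_i$, and $xq$ *long*. They have length at least $4s-1\ge3s$. They are exactly the edges between the occurrence nodes and sinks on one side and the hubs and clause nodes on the other. A path from $x$ to $h_i$ thus has an odd number of long edges. With three or more, its length is at least $9s>e_i(x)$. With exactly one, it is $x,h_1$ or $x,z,h_i$ or $x,q,h_w$, and its length is $e_i(x)$.

Let $x,x'$ be occurrence nodes. If their literals are not complementary, the sum of the codes has a negative coordinate $i$. Then
$$\mathrm d(x,x')\le e_i(x)+e_i(x')\le12s-2. \tag{4}$$
If the literals are complementary, they lie in different clauses, so every path between $x$ and $x'$ contains a hub. Then $\mathrm d(x,x')=\min_i(e_i(x)+e_i(x'))=12s$. By (2), their tips are more than $d$ apart.

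*From a clustering to an assignment.* Consider a $d$-valid $r$-gather. Apart from the node it is attached to, a tail has fewer than $r$ nodes. So the whole tail lies in the cluster of that node.

Let $C$ be the cluster of a clause node $q$. It does not contain $h_w$, since the two tips are at distance $M+1+(d-M)>d$. It contains no sink $z$, since $\mathrm d(q,z)\ge2$ and $M+2+(d-M-1)>d$.

Delete $h_1$, $h_w$, and all sinks from the graph. In the weighted instance, the component of $q$ has at most $8$ nodes. In the unweighted instance, it has at most $4(M+1)+6\cdot8s\le2d+32s<3d$ nodes. In both cases this is less than $r$, so $C$ leaves the component. It can only do so along a path from $q$ to $h_1$ through an occurrence node of the clause.

The cluster of $h_1$ therefore contains an occurrence node of every clause. No two of these have complementary literals, because their tips lie in the same cluster. Making these literals true satisfies $\varphi$.

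*From an assignment to a clustering.* Fix a satisfying assignment. Every tail and every added leaf goes with the node it is attached to. We form the following clusters.

- Each sink $z$ forms a cluster, together with its occurrence node if the literal is false. The diameter is at most $(d-M-1)+1+M=d$.
- Each hub $h_i$ with $1<i<w$ forms a cluster with the interior nodes of the edges $zh_i$. The diameter is at most $16s$.
- The hub $h_w$ forms a cluster of diameter $d-M+1$.
- The remaining cluster $C$ contains $h_1$, all clause nodes, all true occurrence nodes, and the interior nodes of all edges $xh_1$ and $xq$.

Each cluster contains $r$ leaves. All clusters are connected; for $C$ this holds because every clause has a true literal. It remains to bound the diameter of $C$.

Call the clause nodes and the true occurrence nodes *anchors*. Two anchors are at distance at most $12s-2$. For two occurrence nodes this is (4), and otherwise the route through $h_w$ has length at most $8s+1$. Every anchor is within $16s$ of $h_1$. Every node of $C$ is within $M$ of an anchor or within $8s$ of $h_1$. Hence the diameter of $C$ is at most
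$$\max\{2M+12s-2,\ M+24s,\ 16s\},$$
which is at most $d$ by (2). ∎

*Proof of Lemma 10.* A coordinate of a profile takes at most $\lambda=d+2$ values. An antichain in a $\lambda\times\lambda$ grid is determined by its set of first coordinates and its set of second coordinates, so there are at most $4^\lambda$ of them. Fixing all but two coordinates, we obtain at most $4^{\lambda^{w-1}}$ antichains of profiles on a set of at most $w$ nodes. This settles the case $|X_t|\le w$.

Let $|X_t|=w+1$ and $v\in V_t\setminus X_t$. Consider the path in the decomposition from the node that forgets $v$ up to $t$, and let $t'$ be its highest forget node. Then $v\in V_{t'}$ and $|X_{t'}|\le w$. Only introduce and join nodes follow $t'$ on this path, so $X_{t'}\subseteq X_t$.

Choose $b=b(v)\in X_t\setminus X_{t'}$. Then $b\notin V_{t'}$, so every $v$-$b$-path meets $X_{t'}\subseteq X_t\setminus\{b\}$. Therefore
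$$\mathrm d(v,b)=\min_{b'\in X_t\setminus\{b\}}\bigl(\mathrm d(v,b')+\mathrm d(b',b)\bigr).$$
If this minimum is at most $d$, it is attained at an entry that is not truncated. So the profile of $v$ on $X_t$ arises from its profile on $X_t\setminus\{b\}$ by a monotone map that depends only on $t$ and $b$.

For $Q\subseteq V_t$, put $Q_b=\{v\in Q\setminus X_t: b(v)=b\}$. By monotonicity, $\Pi(Q)$ is determined by $Q\cap X_t$ together with, for each $b\in X_t$, the antichain of maximal profiles of $Q_b$ on $X_t\setminus\{b\}$. There are at most $2^{w+1}\bigl(4^{\lambda^{w-1}}\bigr)^{w+1}$ choices for these data. ∎
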